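# Global bounds for regularized weakly univalent variational inequalities on a cube in dimensions three, four and five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Hu obtain global bounds for co-coercive variational inequalities by perturbing a weakly univalent residual map. On a cube, their perturbation of size $\varepsilon$ satisfies an error bound for all right-hand sides with constant $O(1/\varepsilon)$. We ask how much of this survives when the data are only Lipschitz, the normal map is weakly univalent, and set-valued perturbations are allowed. The best worst-case constant is finite in every dimension $n$, and it is polynomially bounded in $1/\varepsilon$ if and only if $n\le 3$. For piecewise affine data of size $N$ and $\varepsilon=1/N$, it lies between $2^{bN}$ and $2^{N^a}$ when $n=4$. For $n\ge5$, a recent undecidability theorem for balanced group presentations implies that it has no computable bound.

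**Key words:** Variational inequalities; weakly univalent maps; normal maps; global bounds; lower bounds.

## 1 Introduction

Norms are Euclidean unless marked otherwise. Let $K=[-1,1]^n$, let $\Pi$ be the projection onto $K$, and let $f:R^n\to R^n$ be continuous. The problem VI$(K,f)$ asks for $x^*\in K$ with $(x-x^*)^Tf(x^*)\ge0$ for every $x\in K$. Its fixed point map and normal map, with parameter 1, are
$$\pi(x)=x-\Pi(x-f(x)),\qquad \Phi(x)=f(\Pi x)+x-\Pi x .$$
For each $q$, the projection of $\Phi^{-1}(q)$ is the solution set of VI$(K,f-q)$.

**Definition 1.1** *(i) $f$ is co-coercive with modulus $\beta>0$ if $(x-y)^T(f(x)-f(y))\ge\beta\|f(x)-f(y)\|^2$ for all $x,y$.*

*(ii) A map $R^n\to R^n$ is weakly univalent if it is a limit of continuous injective maps, uniformly on bounded sets.*

*(iii) An $\varepsilon$-regularization of $\Phi$ with constant $C$ assigns to each $x$ a nonempty set $H(x)$ of points within $\varepsilon$ of $\Phi(x)$. For every $q$, the inclusion $q\in H(x)$ must have a solution $\sigma(q)$ such that*
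$$\|x-\sigma(q)\|\le C\,\mathrm{dist}(q,H(x))\quad\text{for all }x\in R^n. \tag{1}$$
*The infimum of $C$ over all $\varepsilon$-regularizations is denoted by $c(f,\varepsilon)$.*

Condition (iii) implies that
$$\sigma\text{ is }C\text{-Lipschitz},\qquad \|\Phi(\sigma(q))-q\|\le\varepsilon\quad\text{for all }q. \tag{2}$$
Conversely, a map satisfying (2) differs from the identity by a bounded map. It is therefore onto by Brouwer's theorem, and $H=\sigma^{-1}$ satisfies (iii). We work with (2).

Our starting point is the following estimate from the proof of Theorem 2.2 of Zhao and Hu.

**Theorem 1.1** [19] *Let $f$ be co-coercive with modulus $\beta>1$, and let $0<\mu<\min\{1/2,\,2-2/\beta\}$. Then $\Phi+\mu\Pi$ has a unique zero $x_\mu$, and for all $x$,*
$$\|x-x_\mu\|\le\frac{\|\Phi(x)+\mu\Pi x\|}{1-r},\qquad r=\sqrt{(1-\mu)^2+2\mu/\beta}.$$

Apply this to each $f-q$ with $\mu=\varepsilon/\sqrt n$. For $\beta\ge2$ and $\varepsilon<1/2$, it gives $c(f,\varepsilon)\le4\sqrt n/\varepsilon$. The order is optimal: if $f=0$, two opposite corners of $K$ are images under $\sigma$ of points of norm at most $\varepsilon$, so $c(0,\varepsilon)\ge\sqrt n/\varepsilon$.

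The global bounds of [19] add to this estimate the distance from $x_\mu$ to $\Phi^{-1}(0)$. That distance is controlled by a theorem of Ravindran and Gowda [16], which needs only weak univalence. It is therefore natural to ask whether weak univalence also suffices for an estimate like Theorem 1.1, perhaps with a better perturbation.

Let $W_n$ be the class of 1-Lipschitz maps $f$ whose normal map is weakly univalent. The *height* of a rational vector is the largest absolute value of its numerators and denominators. We say that $f$ has *size at most $N$* if it is affine on the simplices of a triangulation of $K$ whose vertices, and their images under $f$, have height at most $N$. Put
$$C_n(\varepsilon)=\sup_{f\in W_n}c(f,\varepsilon),\qquad D_n(N)=\sup\{c(f,1/N): f\in W_n\text{ has size at most }N\}.$$
Both are nondecreasing in $n$, because $f\times\mathrm{id}$ has normal map $\Phi\times\mathrm{id}$. We prove that they are always finite and that, for some constants $a,b>0$:

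- $b\varepsilon^{-3}\le C_3(\varepsilon)\le\varepsilon^{-a}$ for $\varepsilon\le1/2$;
- $2^{bN}\le D_4(N)\le2^{N^a}$ for large $N$;
- for $n\ge5$, Lemma 1.3 below implies that $D_n$ has no computable upper bound.

The upper bounds use set-valued perturbations, while the lower bounds also cover single-valued ones. All of them concern the estimate (1) with $q$ free, as Theorem 1.1 supplies it. They do not concern a bound for a single $q$ with a fixed additive term.

Fan and Wang [5] continued the work of [19] within the co-coercive class. The results on weak univalence in [4, 7, 16] are qualitative, and we know of no published estimate of $C_n$ or $D_n$. The closest quantitative work is in topology. Nabutovsky [14] derived non-computable bounds for thick hyperspheres in $R^n$, $n\ge6$, from undecidability, and we follow his method of deduction. Lishak and Nabutovsky [11] used balanced presentations realized in $R^5$ to obtain tower-type bounds for 2-knots. Our Lemma 2.1 is a Lipschitz form of the usual lifting argument for cell-like maps [10]. Our choice of a level set in dimension three adapts an idea used in [1].

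Besides textbook topology and Kirszbraun's extension theorem, we need the following results.

**Lemma 1.1** [2, 15, 17] *Let $n\ge3$. A proper continuous surjection $R^n\to R^n$ whose point preimages are contractible polyhedra is a uniform limit of homeomorphisms.*

**Lemma 1.2** *(a)* [6] *A triangulated 2-sphere with $V$ vertices, with any open triangle removed, is isomorphic to a triangulation of a plane triangle with integer vertices in $[0,2V]^2$.*

*(b)* [9] *A triangulated 3-sphere with $t$ tetrahedra can be obtained from the boundary complex of a simplicial 4-polytope by $2^{O(t^2)}$ edge contractions.*

Contracting an edge $uv$ means deleting its open star and identifying $u*\tau$ with $v*\tau$ for each $\tau$ in its link. The result is required to be a triangulation.

**Lemma 1.3** [18, Theorem B] *No algorithm decides whether a finite presentation with equally many generators and relators defines the trivial group.*

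Reference [18] is a recent preprint. It is used only in Theorem 2.3.

## 2 Global bounds without co-coercivity

Constants in $O(\cdot)$ depend only on $n$. Let $G_n$ be the set of weakly univalent 2-Lipschitz maps $g$ with $\|g(x)-x\|\le2\sqrt n$ for all $x$. It contains $\Phi-f(0)$ for every $f\in W_n$. It is compact under locally uniform convergence, and with $g$ it contains every translate
$$g_z(x)=g(x+z)-z .$$

Let $g\in G_n$ and $0<\eta<1$. Choose a continuous injection $h$ with $\|h-g\|<\eta$ on the ball of radius $10+2\sqrt n$. By Brouwer's theorem, the image of this ball contains the ball of radius 9. By invariance of domain, $h$ is a homeomorphism onto an open set.

For $0<s<t\le9$, take $\eta$ small and let $E$ be the preimage under $h$ of the closed ball of radius $(s+t)/2$. Then $E$ is a topological ball and a retract of $R^n$, and
$$\{\|g\|\le s\}\subset\mathrm{int}\,E,\qquad E\subset\{\|g\|<t\}. \tag{3}$$
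Letting $t\downarrow s$ shows that $\{\|g\|\le s\}$ is connected, and that $\{\|g\|>s\}$ is connected if $n\ge2$.

For $0<s\le1$, let $\ell(g,s)$ be the infimum of the Lipschitz constants of maps $R^n\to\{\|g\|\le4s\}$ that fix every point of $\{\|g\|\le s\}$.

**Lemma 2.1** *Let $f\in W_n$, $g=\Phi-f(0)$, $0<\varepsilon\le1$ and $\delta=\varepsilon/(2\cdot4^n)$. Suppose that $\ell(g_z,s)<\Lambda$ whenever $z$ is the centre of a cell of the cubical grid $(\delta/n)Z^n$ and $s\le\varepsilon$ is a positive integer multiple of $\delta$. Then $c(f,\varepsilon)=O(\Lambda^n/\varepsilon)$.*

**Proof:** At each grid vertex $v$ choose $\sigma(v)\in g^{-1}(v)$. Values at adjacent vertices are $O(1)$ apart. We extend $\sigma$ over successive skeleta, keeping $\|g(\sigma(q))-q\|\le\varepsilon_k$ on the $k$-skeleton, where
$$\varepsilon_0=0,\qquad \varepsilon_{k+1}=4\varepsilon_k+5\delta .$$
The boundary of a $(k+1)$-cell with centre $z$ is mapped into $\{\|g-z\|\le s\}$, with $s=\varepsilon_k+\delta$. Extend $\sigma$ over the cell by Kirszbraun's theorem. Then compose with a $\Lambda$-Lipschitz map into $\{\|g-z\|\le4s\}$ that fixes $\{\|g-z\|\le s\}$.

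The boundary values are unchanged, the error is at most $4s+\delta=\varepsilon_{k+1}$, and the Lipschitz constant grows by a factor $O(\Lambda)$. Since $\varepsilon_n=5(4^n-1)\delta/3\le\varepsilon$, the map $q\mapsto\sigma(q-f(0))$ satisfies (2). □

To estimate $\ell$, we study retractions onto complexes. Realize a finite simplicial complex $Y$ of dimension at most 3 with its vertices at the unit coordinate vectors of a Euclidean space. Let $e(Y)$ be the least Lipschitz constant of a retraction of that space onto $Y$.

Two nearby points of $Y$ are within a constant multiple of their distance from a common face of their simplices. Hence a map on $Y$ with image of diameter $O(1)$, which is $L$-Lipschitz on each simplex, is $O(L+1)$-Lipschitz. The same holds for homotopies. Moreover,
$$e(Y)=O(L+1)\quad\text{if }Y\text{ has an }L\text{-Lipschitz contraction }\Gamma:Y\times[0,1]\to Y. \tag{4}$$
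Indeed, put $d(x)=\mathrm{dist}(x,Y)$. For $d(x)\le1/10$, normalize the vector with entries $(x_v-d(x))_+$ to have sum 1. This defines an $O(1)$-Lipschitz retraction $\nu$ of a neighbourhood onto $Y$. Extend $\Gamma(\nu(x),10d(x))$ by a constant.

Conversely, applying a retraction to straight segments gives an $O(e(Y))$-Lipschitz contraction. In particular, barycentric subdivision changes $e(Y)+1$ by a bounded factor.

**Lemma 2.2** *Let $T$ be a triangulated $k$-sphere with $t$ facets, and let $Y$ be $T$ with one open facet removed. Then $e(Y)\le t^{O(1)}$ if $k=2$, and $e(Y)\le2^{O(t^2)}$ if $k=3$.*

**Proof:** For $k=2$, let $u:Y\to\Theta$ be the isomorphism of Lemma 1.2(a). Both $u$ and $u^{-1}$ are $t^{O(1)}$-Lipschitz, since lattice triangles have area at least $1/2$. Extend $u$ linearly, project onto the triangle $\Theta$, and apply $u^{-1}$.

For $k=3$, we first prove a claim: *if $P$ is the boundary of a simplicial 4-polytope with $S$ facets, then every contractible subcomplex $Z$ satisfies $e(Z)\le S^{O(1)}$.*

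Pass to the second barycentric subdivision, which is again polytopal, and keep the notation $P,S$. The simplicial neighbourhood $B$ of $Z$ is a compact contractible 3-manifold, so $\partial B$ is a 2-sphere. On $B$, the barycentric coordinates of the first subdivision that belong to $Z$ have sum at least $1/4$. Normalizing them retracts $B$ onto $Z$ with constant $O(1)$. It therefore suffices to bound $e(B)$.

Choose a triangle $\tau\subset\partial B$. There is a shelling $\Delta_1,\dots,\Delta_S$ of $P$ whose first and last facets are those containing $\tau$, with $\Delta_1\subset B$ [20, Corollary 8.13]. For $i<S$ put
$$B_i=\Delta_1\cup\dots\cup\Delta_i,\qquad A_i=\Delta_{i+1}\cup\dots\cup\Delta_{S-1},\qquad J_i=\partial B_i\setminus\mathrm{int}\,\tau .$$
Each $B_i$ is a ball, and $B_i\cap A_i\subset J_i$. The case $k=2$ gives an $S^{O(1)}$-Lipschitz retraction $r_i:B_{S-1}\to B_i$ that maps $A_i$ into $J_i$.

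For $2\le i<S$, both $r_i$ and $r_{i-1}$ fix $B_{i-1}$ and map $A_{i-1}$ into $E_i=J_{i-1}\cup\Delta_i$. The tetrahedron $\Delta_i$ meets $J_{i-1}$ in one, two or three of its facets. Thus $E_i$ deforms onto $J_{i-1}$ with constant $O(1)$, and $e(E_i)\le S^{O(1)}$ by (4).

On $A_{i-1}$, join $r_i$ to $r_{i-1}$ by straight segments and retract onto $E_i$. Together with the identity on $B_{i-1}$, this is an $S^{O(1)}$-Lipschitz homotopy. Now $r_{S-1}$ is the identity and $r_1$ maps into a simplex. Concatenating the homotopies costs only a factor $S$, so $e(B_{S-1})\le S^{O(1)}$. Finally, retract $B_{S-1}$ onto $B$ by sending the other tetrahedra into $\partial B\setminus\mathrm{int}\,\tau$. This proves the claim.

Lemma 1.2(b) gives such a $P$, with $S=2^{O(t^2)}$, and a composite of edge contractions $p:P\to T$. The point preimages of an edge contraction are points or segments, so it is a homotopy equivalence over every subcomplex. Hence the claim applies to $p^{-1}(Y)$ and to $p^{-1}(\Delta)$ for each simplex $\Delta$.

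Extending over successive skeleta gives an $S^{O(1)}$-Lipschitz map $j:Y\to p^{-1}(Y)$ with $j(\Delta)\subset p^{-1}(\Delta)$ for all $\Delta$. Straight segments in $Y$ join the identity to $p\circ j$. A contraction of $p^{-1}(Y)$ joins $p\circ j$ to a constant. Now apply (4). □

**Lemma 2.3** *Let $B\subset R^n$ be compact, with boundary a simplicial $(n-1)$-sphere $\Sigma$ whose vertices have height at most $M\ge2$. There is a map $R^n\to B$ that fixes all points of $B$ at distance at least $1/M$ from $\Sigma$, with Lipschitz constant $M^{O(1)}$ if $n=3$ and $2^{M^{O(1)}}$ if $n=4$.*

**Proof:** After $O(\log M)$ barycentric subdivisions, all simplices have diameter less than $1/M$. Their number and the heights remain $M^{O(1)}$. Let $v$ be a vertex with largest last coordinate, and obtain $Y$ from $\Sigma$ by removing an open facet at $v$. The half-space $L=\{x_n\le v_n-1/M\}$ contains all the points to be fixed, and $\Sigma\cap L\subset Y$.

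The identification of $Y$ with its standard realization is $M^{O(1)}$-bi-Lipschitz. To see this, consider the linear system expressing that points of two given simplices coincide. It has boundedly many variables and constraints. If it is feasible, its Hoffman constant is $M^{O(1)}$ by Cramer's rule. Otherwise the same rule shows that the simplices are at least $M^{-O(1)}$ apart.

Kirszbraun's theorem now gives a retraction $r:R^n\to Y$ with constant $M^{O(1)}e(Y)$. Use the identity on $L\cap B$ and $r$ on $L\setminus B$. These maps agree on $\Sigma\cap L$, and $L$ is convex, so the combined map has the same bound. Precompose it with the projection onto $L$ and apply Lemma 2.2. □

All our lower bounds use one construction. Let $F=[-1,1]^{n-1}\times\{-1\}$. Take a triangulation of $K$ and a connected full subcomplex $X$ with $X\cap\partial K=F$. Let $\theta$ be affine on simplices, equal to 0 at the vertices of $X$ and to 1 at all other vertices. Choose $0<\rho\le1$ so that $\rho\theta$ is 1-Lipschitz, and set
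$$f(x)=\big(\rho\,\theta(\Pi x)+x_n-(\Pi x)_n\big)e_n . \tag{5}$$
This map is 1-Lipschitz, and direct substitution gives
$$\pi(x)=\Phi(x)=x-\Pi x+\rho\,\theta(\Pi x)e_n,\qquad \|\Phi(x)\|\ge\rho\,\theta(\Pi x).$$
Thus $X=\Phi^{-1}(0)$ is the solution set. The open set $U=\{\theta\circ\Pi<1\}$ contains $\{\|\Phi\|<\rho\}$ and deformation retracts onto $X$.

**Lemma 2.4** *Let $n\ge3$ and let $f$ be given by (5).*

*(a) If $X$ collapses to $F$, then $f\in W_n$. The same holds if $n=5$, $X$ is contractible and $\dim(X\setminus F)\le2$.*

*(b) Let $Q=\{\|q\|\le3\rho/4\}$, and let $\sigma:Q\to R^n$ be continuous with $\|\Phi(\sigma(q))-q\|<\rho/4$. Then $\sigma(Q)\subset U$, and $\sigma$ has degree $\pm1$ over the component of $\{\|\Phi\|<\rho/2\}$ containing $X$. Moreover, $X$ is simply connected.*

**Proof:** (a) By Lemma 1.1, it suffices to show that every $\Phi^{-1}(q)$ is contractible. The first $n-1$ coordinates of $q$ determine a face $E$ of $[-1,1]^{n-1}$, possibly the whole cube. If $q_n\notin[0,\rho]$, then $\Phi^{-1}(q)$ is a translate of $E$. Otherwise it is a translate of a level set of $\theta$ in $K_E=E\times[-1,1]$. Each such level set is a deformation retract of one of
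$$\{\theta<1\},\qquad\{0<\theta<1\},\qquad\{\theta>0\},$$
taken in $K_E$. The first retracts by deformation onto $X\cap K_E$, so it is contractible.

If $E$ is a proper face, then $X\cap K_E=E\times\{-1\}$ lies in the boundary of the manifold $K_E$. Removing it changes no homotopy type, so the other two sets are contractible too.

Now let $K_E=K$. The set $X\cup(S^n\setminus\mathrm{int}\,K)$ is contractible, so $K\setminus X$ is acyclic by Alexander duality. The Mayer–Vietoris sequence shows that $\{0<\theta<1\}$ is acyclic. If this set is simply connected, so is $K\setminus X$ by van Kampen's theorem, and both are contractible.

If $X$ collapses to $F$, then $\{\theta\le1/2\}$ is a regular neighbourhood of $F$ meeting $\partial K$ regularly. By uniqueness of such neighbourhoods [8, Chapter II], $\{\theta=1/2\}$ is a ball. In the other case, $\{\theta<1\}\setminus F$ is a simply connected 5-manifold. It stays simply connected when $X\setminus F$, of codimension at least 3, is removed.

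(b) We have $\|\Phi\circ\sigma\|<\rho$ on $Q$ and $\|\Phi\circ\sigma\|>\rho/2$ on $\partial Q$. Also $\deg(\Phi\circ\sigma,Q,0)=1$. Since $\Phi^{-1}(0)=X$ is connected, the product formula shows that the degree of $\sigma$ over $X$ divides 1.

Lift $\sigma$ to the universal cover of $U$. The preimage of $X$ there is connected and misses the image of $\partial Q$, so the lift has the same degree at all its points. The degrees over one point of $X$ add up to $\pm1$. Hence the cover has one sheet. □

We first show that a polynomial bound survives in dimension three, however irregular the Lipschitz map may be.

**Theorem 2.1** *(a) $C_n(\varepsilon)<\infty$ for all $n$ and all $\varepsilon>0$.*

*(b) There are constants $a,b>0$ such that*
$$b\,\varepsilon^{-3}\le C_3(\varepsilon)\le\varepsilon^{-a}\qquad(0<\varepsilon\le1/2).$$
*The upper bound also holds for $n=1,2$.*

**Proof:** (a) Fix $s\le1$ and $g\in G_n$. Take the ball $E$ of (3) for the radii $2s$ and $3s$, and a retraction onto it. Precompose with the projection onto a large ball, and convolve with an even mollifier of small support. The result is Lipschitz, fixes $\{\|g\|\le2s\}$, and takes values in $\{\|g\|<3s\}$.

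This one map bounds $\ell(g',s)$ for all $g'$ near $g$ in $G_n$. By compactness, $\ell(\cdot,s)$ is bounded on $G_n$. Lemma 2.1 involves only finitely many $s$, so (a) follows.

(b) For the upper bound, fix $g\in G_3$ and $s\le1$. Put $\psi=\|g\|$ and $m=\lceil20/s\rceil$. By Lemma 2.1, it suffices to prove $\ell(g,s)\le m^{O(1)}$.

*Step 1: admissible spheres.* Take the standard triangulation of the grid $m^{-1}Z^3$. On each tetrahedron, $\psi$ varies by less than $s/5$. Let $\Omega$ be the interior of the union of the tetrahedra meeting $\{2s\le\psi\le3s\}$. There are $O(m^3)$ of them, and
$$\{2s\le\psi\le3s\}\subset\Omega\subset\{9s/5<\psi<16s/5\}.$$
Call a polyhedral 2-sphere *admissible* if it lies in $\Omega$, is in general position with respect to the triangulation, and encloses the connected set $A=\{\psi\le s\}$. Its *weight* is the number of its points on edges. Call it *clean* if it meets tetrahedra only in discs and triangles only in arcs.

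An admissible sphere can be replaced by a clean one whose intersection with the 2-skeleton is a subset of the original intersection. To do so, cut and cap it just inside each tetrahedron along all its boundary curves, innermost first. This produces disjoint spheres with the same total mod 2 homology class in $\Omega$, so one of them encloses $A$. That sphere cannot lie within two adjacent tetrahedra, and is therefore clean.

*Step 2: a level without branching.* The edges in $\Omega$ have total length $O(m^2)$. By the Banach indicatrix formula, for a set of $t\in(2s,3s)$ of positive measure, the level $Z=\psi^{-1}(t)$ contains no vertex and meets the edges in $w=O(m^3)$ points.

For all but countably many $t$, no component of $Z\cap\Delta$ contains three points of $\partial\Delta$, for any triangle $\Delta$. Indeed, fix a countable dense subset of $\partial\Delta$. A component with three boundary points meets all three open arcs determined by some triple from this subset. Two disjoint continua in $\Delta$ cannot both meet those three arcs, since they would have interlacing boundary points. So each triple occurs for at most one $t$.

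Fix $t$ with both properties. Call two points of $Z\cap\partial\Delta$ *partners in $\Delta$* if they lie in the same component of $Z\cap\Delta$. A point has at most one partner in each triangle.

Choose disjoint closed intervals $I_p$ in the open edges around the $w$ points $p$. For small $\eta$, the set $Z_\eta=\{|\psi-t|\le\eta\}$ lies in $\Omega$ and meets the edges only in these intervals. Also, a path in $Z_\eta\cap\Delta$ can join distinct intervals $I_p,I_{p'}$ only if $p,p'$ are partners. Otherwise a Hausdorff limit of such paths, as $\eta\to0$, would connect two non-partners in $Z\cap\Delta$.

*Step 3: a sphere of weight at most $2w$.* By (3) and Bing's polyhedral approximation theorem [3], $Z_\eta$ contains an admissible sphere. It has the following property:

(P) The sphere meets edges only in the intervals $I_p$. Each of its arcs in a triangle has its ends in one interval, or in the intervals of two partners in that triangle.

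Take a clean admissible sphere $\Sigma$ of least weight subject to (P). Suppose that an arc has both ends in $I_p$. Choose an innermost such arc and push $\Sigma$ across the half-disc that it cuts off. This isotopy stays in the open star of the edge, hence in $\Omega$, and it lowers the weight by two.

In any other triangle at that edge, the move joins two arc ends. The remaining ends lie in $I_p$ or in the interval of the unique partner of $p$ in that triangle. Thus (P) is preserved, contradicting minimality.

Every arc therefore joins partner intervals. In each triangle, the arcs leaving $I_p$ give a bijection from $\Sigma\cap I_p$ to $\Sigma\cap I_{p'}$. It preserves or reverses order, because the arcs are disjoint. Consequently, the set of points that are first or last in their interval is closed under adjacency in the graph cut out on $\Sigma$ by the 2-skeleton. This graph is connected, since its complementary regions are discs. So every vertex is first or last in its interval, and the weight is at most $2w$.

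*Step 4: straightening.* Apply Kneser's normalization procedure [12, Chapter 3], keeping after each surgery a sphere that encloses $A$. Its moves stay in $\Omega$ and do not increase the weight. We obtain an admissible sphere made of normal triangles and quadrilaterals.

Move its points on each edge, preserving their order, to multiples of $1/(2w+1)$ of that edge. Make the triangles flat. Replace each quadrilateral by two flat triangles, using corresponding diagonals for parallel quadrilaterals. This gives an admissible simplicial sphere with vertices of height $O(m^4)$.

Its distance from $A$ is at least $2s/5$. The region it bounds lies in $\{\psi\le4s\}$, because $\{\psi>4s\}$ is connected and unbounded. Lemma 2.3 gives $\ell(g,s)\le m^{O(1)}$, as required.

*Step 5: the lower bound.* Triangulate $K$ by the barycentric subdivision of the cubical grid of mesh $1/k$. Let $X$ consist of $F$ and a simple grid path that starts on $F$ and then runs through all interior grid points. The path has length of order $k^2$, and $\rho$ can be taken of order $1/k$. By Lemma 2.4(a), $f\in W_3$.

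Let $\sigma$ satisfy (2) with $\varepsilon\le\rho/4$. The ends of the path are $\sigma(q)$ and $\sigma(q')$ for some $q,q'$ of norm at most $\varepsilon$. The curve $\Pi\sigma([q,q'])$ has length at most $2C\varepsilon$ and lies in $\{\theta\le1/2\}$. Normalizing the barycentric coordinates that belong to $X$ pushes it into $X$, and increases its length by a bounded factor.

Hence $k^2=O(C\varepsilon)$. Taking $k$ of order $1/\varepsilon$ proves the bound for small $\varepsilon$. For the remaining $\varepsilon$, use $f=0$ and decrease $b$. □

In dimension four the solution set can contain a long mapping telescope of degree-two maps, a familiar source of exponential filling areas. The next theorem shows that this forces exponential constants, and that piecewise affine data cannot force more than the exponential of a polynomial.

**Theorem 2.2** *There are constants $a,b>0$ such that, for all large $N$,*
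$$2^{bN}\le D_4(N)\le2^{N^a}.$$
*In particular, $C_n(\varepsilon)\ge2^{b\lfloor1/\varepsilon\rfloor}$ for all $n\ge4$ and all small $\varepsilon$.*

**Proof:** *Upper bound.* Let $f\in W_4$ have size at most $N$, let $\varepsilon=1/N$, and take $g,z,s$ as in Lemma 2.1. The set $\{\|g_z\|\le4s\}$ lies in the interior of $[-10,10]^4$. On this box, $g_z$ is unchanged when the coordinates of $z$ are truncated to $[-11,11]$. We may therefore assume that $z$ has height $O(N)$.

The function $\psi=\|g_z\|_\infty$ is affine on the simplices of a triangulation of the box with vertices of height $N^{O(1)}$. Choose $t\in[3s/2,2s]$ of height $N^{O(1)}$ that is not the value of $\psi$ at a vertex. Then $\Sigma=\psi^{-1}(t)$ is a closed 3-manifold, triangulated with vertices of height $N^{O(1)}$. For small $\eta$, the set $\{|\psi-t|<\eta\}$ is a product neighbourhood of $\Sigma$.

Take an injection $h$ close to $g_z$, as at the start of this section. Then
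$$\Sigma\subset h^{-1}\big(\{y: t-\eta/2\le\|y\|_\infty\le t+\eta/2\}\big)\subset\{|\psi-t|<\eta\}.$$
The middle set is homotopy equivalent to $S^3$. Hence $\Sigma$ is connected and simply connected, and it is a 3-sphere by Perelman's theorem [13].

The region $B=\{\psi\le t\}$ lies in $\{\|g_z\|\le4s\}$. It contains $\{\|g_z\|\le s\}$, at distance at least $s/4$ from $\Sigma$. Lemmas 2.3 and 2.1 now give $c(f,1/N)\le2^{N^{O(1)}}$.

*The example.* Stretch the last coordinate so that $K$ becomes $[-1,1]^3\times[0,m+2]$, with coordinates $(y,t)$. In $(-1,1)^3$ fix a polyhedral Möbius band $M$ with one half-twist and unknotted core $\gamma$. Its boundary is unknotted too. The trace of an isotopy therefore gives a polyhedral annulus $A\subset(-1,1)^3\times[0,1]$ that meets $\{t=0\}$ in $\partial M$ and $\{t=1\}$ in $\gamma$. We take all vertices rational. Put
$$T=(M\times\{0\})\cup A,\qquad X=F\cup(\gamma\times[0,1])\cup\bigcup_{j=1}^m(T+je_4),$$
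and write $\gamma_t=\gamma\times\{t\}$.

Each $T+je_4$ is a Möbius band with core $\gamma_j$ and boundary $\gamma_{j+1}$. Working down from the top, $X$ collapses to $F$. Also,
$$[\gamma_{m+1}]=\pm2^m[\gamma_{1/3}]\quad\text{in }H_1(X\cap\{t\ge1/3\}). \tag{6}$$

Fix a smooth compactly supported 1-form $\xi_0$ on $R^3$ that is closed near $\gamma$ and satisfies $\int_\gamma\xi_0=1$. Choose $0<d<1/4$ so that $\xi_0$ is closed on the $d$-neighbourhood of $\gamma$, and $T$ is farther than $d$ from the side faces.

Triangulate all the unit slabs by translates of one rational triangulation of mesh less than $d$, matching on top and bottom, so that $X$ is a full subcomplex. In the stretched coordinates, $\theta$ is $O(1)$-Lipschitz. In the original coordinates we may thus take $\rho=1/(b_0m)$ for a fixed integer $b_0$. The map (5) has size $O(m)$, and it belongs to $W_4$ by Lemma 2.4(a).

*The estimate.* Define a 2-form on $U$ by
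$$\omega=d\xi_0\ \text{ on }U\cap\{t<1/2\},\qquad \omega=0\ \text{ on }U\cap\{t>d\}.$$
On the overlap, $y$ is within $d$ of $\gamma$, so the definitions agree. The form is closed, and it is bounded independently of $m$. Since $U$ is contractible, $\omega=d\xi$ for some 1-form $\xi$.

The circle $\gamma_{1/3}$ bounds in $X\cap\{t\le1/3\}$, so Stokes' theorem gives $\int_{\gamma_{1/3}}\xi=1$. By (6), $\int_{\gamma_{m+1}}\xi=\pm2^m$.

Take a small connected neighbourhood of $\gamma_{m+1}$ inside $K\cap\{\theta<1/2,\ t>1\}$. Let $\zeta$ be a closed 3-form with compact support there that is Poincaré dual to $\gamma_{m+1}$. Up to translation, it can be chosen independently of $m$. Then $\int\xi\wedge\zeta=\pm2^m$.

Suppose that $\sigma$ satisfies (2) with $\varepsilon\le\rho/8$. After mollification it is smooth and $C$-Lipschitz, with error less than $\rho/4$. As a map into the stretched coordinates, it is $O(mC)$-Lipschitz. By Lemma 2.4(b),
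$$\Big|\int_Q\sigma^*\xi\wedge\sigma^*\zeta\Big|=2^m .$$
The Poincaré lemma on $Q$ gives $\sigma^*\xi=\chi+du$ with
$$\sup|\chi|=O(\sup|\sigma^*\omega|)=O((mC)^2).$$
The form $\sigma^*\zeta$ is closed and vanishes near $\partial Q$, so $du$ contributes nothing to the integral. Since $|\sigma^*\zeta|=O((mC)^3)$, we obtain
$$2^m=O((mC)^5).$$
Given $N$, choose $m$ of order $N$ so that $f$ has size at most $N$ and $1/N\le\rho/8$. The lower bound follows. □

The upper bound just proved has no analogue in the next dimension.

**Theorem 2.3** *Let $n\ge5$. A computable upper bound for $D_n$ would give an algorithm deciding the triviality of balanced presentations. Hence, by Lemma 1.3, neither $D_n(N)$ nor $C_n(1/N)$ has a computable upper bound.*

**Proof:** It suffices to treat $n=5$. Suppose that $D_5(N)<L(N)$ for a computable integer-valued function $L$, and let a balanced presentation be given. If its abelianization is nontrivial, so is the group. Otherwise its presentation 2-complex is acyclic, because its Euler characteristic is 1.

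Triangulate this complex and embed it linearly in the interior of $K$, with rational vertices in general position. Join a vertex with smallest last coordinate to $F$ by a vertical segment. Let $X$ be the union of the complex, the segment and $F$. Then $\pi_1(X)$ is the presented group.

Compute a rational triangulation of $K$ in which $X$ is full, a rational $\rho$, and the map (5). Compute $N\ge8/\rho$ such that $f$ has size at most $N$, and put $L=L(N)$ and $\delta=\rho/(100(L+1))$.

Consider the maps $\sigma'$ on $[-\rho,\rho]^5$ that are affine on the standard triangulation of the grid of mesh $\delta$ and have vertex values in $\delta Z^5\cap[-10,10]^5$. There are finitely many of them. For each, we can decide whether
$$\|\Phi(\sigma'(q))-q\|<\rho/4\quad\text{for all }q\in[-\rho,\rho]^5, \tag{7}$$
since $\Phi\circ\sigma'$ is rational and piecewise affine. If one of them satisfies (7), the group is trivial by Lemma 2.4(b).

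Conversely, suppose that the group is trivial. Then $X$ is contractible, and $f\in W_5$ by Lemma 2.4(a). So some $L$-Lipschitz map $\sigma$ satisfies (2) with $\varepsilon=\rho/8$. Its values on $[-\rho,\rho]^5$ have norm less than 6. Rounding them at the grid vertices and interpolating gives one of the maps $\sigma'$, with
$$\|\sigma'-\sigma\|\le\sqrt5\,(L+1)\delta<\rho/16 .$$
Since $\Phi$ is 2-Lipschitz, (7) holds. The finite search thus decides whether the group is trivial. □

**Remark:** Every example above has $\pi=\Phi$, so the lower bounds apply to both residual maps of [19].

They also persist if an additive term $\kappa$ of order $\varepsilon$ is allowed in (1). In that case $\sigma$ is $2C$-Lipschitz on a maximal $(\kappa/C)$-separated set. Its Kirszbraun extension from that set lies within $4\kappa$ of $\sigma$, and therefore $c(f,\varepsilon+8\kappa)\le2C$.

We have not determined the exact exponent of $C_3$, or whether single-valued perturbations attain our upper bounds. It also remains open whether $C_4$, which places no restriction on size, has a computable bound.
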